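\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}
\newtheorem{observation}{Observation}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}
\title{The Complexity of Necessary Stability in Hedonic Games with Few Strangers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Necessary Stability with Few Strangers}
\institute{}
\maketitle

\begin{abstract}
We study the existence of necessarily stable partitions in the friend- and enemy-oriented hedonic games with strangers (FOHGS and EOHGS) of Schlueter and Yokoo.
For necessary core stability in both models, and for necessary strict core stability in FOHGS, we prove that existence is $\Sigma_2^P$-complete, even in symmetric games with a single pair of strangers.
Necessary individual stability was known to be NP-complete for asymmetric games. We prove NP-completeness for symmetric games and find the number of stranger pairs at which it sets in: two for symmetric FOHGS, and one for symmetric EOHGS and asymmetric FOHGS.
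We also prove NP-completeness for necessary Nash stability in symmetric EOHGS with one stranger pair, and for necessary contractual individual stability in asymmetric EOHGS with unboundedly many.
\end{abstract}

\section{Introduction}

Project teams, study groups, and alliances are often fixed before all of their members have met.
An organizer would like such a grouping to last however the new acquaintances turn out.
Schlueter and Yokoo \cite{SY} model this with friend- and enemy-oriented hedonic games with strangers (FOHGS and EOHGS).
These add undecided relations to the friend- and enemy-oriented games (FOHG and EOHG) of Dimitrov et al.\ \cite{DBHS}.
Each undecided relation is later resolved into friendship or enmity, and a partition is \emph{necessarily} stable if it is stable under every resolution.

The central question is whether a necessarily stable partition exists.
We consider it for Nash (N-NS), individual (N-IS), contractual individual (N-CIS), core (N-CS), and strict core (N-SCS) stability.
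The hardness results for existence in \cite{SY} all concern asymmetric games and single-agent deviations; in particular, N-IS existence is NP-complete for asymmetric FOHGS and EOHGS.
For the core, that paper gives games without an N-CS partition but does not determine the complexity of existence.

We strengthen these results in three ways.
First, N-IS existence is NP-complete even for symmetric games.
Second, one or two pairs of strangers suffice for this, and we identify the exact number in each model.
Third, N-CS existence is $\Sigma_2^P$-complete in both models, as is N-SCS existence in FOHGS, already for symmetric games with one pair of strangers.
Without that pair, the answer to each of these three core problems is always yes.

Table~\ref{tab} summarizes the results.
Together with earlier work, they classify all sixteen existence problems for N-NS, N-IS, N-CIS, and N-CS.
We do not classify N-SCS existence for EOHGS.

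\begin{table}
\centering
\caption{Complexity of existence. Bold parts are proved here; the rest is from \cite{SY}, with hardness of N-NS in general games due to \cite{BBT}. A number in parentheses is a bound on the stranger pairs under which hardness holds. Under any smaller bound the problem is in P.}
\label{tab}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{l|cc|cc}
 & \multicolumn{2}{c|}{FOHGS} & \multicolumn{2}{c}{EOHGS}\\
 & symmetric & general & symmetric & general\\ \hline
N-NS & P & NP-c (0) & \textbf{NP-c (1)} & NP-c (0)\\
N-IS & \textbf{NP-c (2)} & NP-c \textbf{(1)} & \textbf{NP-c (1)} & NP-c \textbf{(1)}\\
N-CIS & P & NP-c & P & \textbf{NP-c}\\
N-CS & \textbf{\boldmath$\Sigma_2^P$-c (1)} & \textbf{\boldmath$\Sigma_2^P$-c (1)} & \textbf{\boldmath$\Sigma_2^P$-c (1)} & \textbf{\boldmath$\Sigma_2^P$-c (1)}\\
N-SCS & \textbf{\boldmath$\Sigma_2^P$-c (1)} & \textbf{\boldmath$\Sigma_2^P$-c (1)} & -- & --
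\end{tabular}
\end{table}

\section{Related Work}

Hedonic games were formalized by Banerjee et al.\ \cite{BKS} and by Bogomolnaia and Jackson \cite{BJ}, who showed that symmetric additively separable games have Nash stable partitions.
Dimitrov et al.\ \cite{DBHS} proved that every FOHG has a strictly core stable partition.
They also proved that repeatedly removing a largest clique gives a core stable partition of an EOHG, an argument we reuse.
Brandt et al.\ \cite{BBT} showed that individually stable partitions always exist in FOHG and EOHG, while Nash existence is NP-complete.
These results cover the games without strangers in Table~\ref{tab}.

Schlueter and Yokoo \cite{SY} is the closest work to ours.
Our Theorems~\ref{thm:EO-IS}--\ref{thm:FO-IS} strengthen their Theorem~6 on N-IS existence.
Our Theorem~\ref{thm:CIS} is the enemy-oriented counterpart of their Theorem~8 on N-CIS existence.
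Our Theorems~\ref{thm:FO-CS} and~\ref{thm:EO-CS} classify the decision problems raised by the examples in their Theorems~9 and~10.

Core verification is coNP-complete for EOHG, by Sung and Dimitrov \cite{SD}, and for FOHG, by Chen et al.\ \cite{CCRS}.
From Chen et al.\ we borrow the idea of using the size of an agent's present coalition as a budget for a blocking coalition.
In an existence problem no partition is given, so the game itself has to enforce the budget.
Rey et al.\ \cite{RRSS} proved strict core existence DP-hard for EOHG.

Core existence is $\Sigma_2^P$-complete for additively separable games, by Woeginger \cite{W}, and remains so under symmetry, by Peters \cite{P}.
Ota et al.\ \cite{OBISY} and Barrot et al.\ \cite{BOSY} obtained $\Sigma_2^P$-completeness results for friend-and-enemy models with neutral and unknown agents, respectively.
Those models have a third valuation, whereas every resolution of our games has only two.

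Kerkmann et al.\ \cite{KLRRSS} study possible and necessary stability for a different kind of incomplete preferences.
Igarashi et al.\ \cite{IOSY} ask for partitions of a symmetric FOHG that remain stable when agents are deleted.
Their arguments also force an agent with one friend into a pair and propagate the consequences, as we do from Lemma~\ref{lem:force}.

\section{Preliminaries}

Let $N$ be a set of agents.
For a partition $\gamma$ of $N$ into coalitions, $\gamma(i)$ denotes the coalition containing $i$.

\begin{definition}
\cite{DBHS} In a \textbf{FOHG} or \textbf{EOHG}, each agent regards each other agent as a friend or an enemy.
Friends and enemies are worth $|N|$ and $-1$ in a FOHG, and $1$ and $-|N|$ in an EOHG.
The utility $u_i(C)$ of a coalition $C\ni i$ is the total worth to $i$ of its other members.
\end{definition}

Thus an agent in a FOHG prefers the coalition with more friends and, if the numbers of friends agree, the smaller coalition.
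In an EOHG, one enemy makes utility negative.

\begin{definition}
\cite{BJ} A \textbf{Nash deviation} from $\gamma$ is a move of an agent $i$ to some $C\in\gamma\cup\{\emptyset\}$ with $i\notin C$ and $u_i(C\cup\{i\})>u_i(\gamma(i))$.
It is an \textbf{IS deviation} if $C$ \textbf{admits} $i$, that is, no member of $C$ loses utility.
It is a \textbf{CIS deviation} if, in addition, $\gamma(i)$ \textbf{releases} $i$, that is, no other member of $\gamma(i)$ loses utility.
A partition without such deviations is \textbf{NS}, \textbf{IS}, or \textbf{CIS}, respectively.
\end{definition}

\begin{definition}
\cite{BJ,DBHS} A nonempty coalition $C$ \textbf{blocks} $\gamma$ if $u_i(C)>u_i(\gamma(i))$ for all $i\in C$.
It \textbf{weakly blocks} $\gamma$ if these inequalities hold weakly and at least one is strict.
A partition is \textbf{CS} if it has no blocking coalition and \textbf{SCS} if it has no weakly blocking coalition.
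\end{definition}

\subsection{Games with Strangers}

\begin{definition}
\cite{SY} In a \textbf{FOHGS} or \textbf{EOHGS}, each agent regards each other agent as a known friend, a known enemy, or a stranger.
A \textbf{resolution} replaces every stranger relation by friendship or enmity, producing a FOHG or EOHG.
For a stability notion X, a partition is \textbf{N-X} if it satisfies X under every resolution.
The game is \textbf{symmetric} if all three relations are symmetric.
\end{definition}

A \emph{stranger pair} is a set of two agents, at least one of whom regards the other as a stranger.
The \emph{friendship graph} records known friendships.
In our constructions, relations are mutual unless stated otherwise, and all unspecified relations are known enmities.

\section{Verification of Necessary Stability}

Given $\gamma$, let $r_\gamma$ be the resolution that turns strangers in the same coalition into enemies and strangers in different coalitions into friends.
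Schlueter and Yokoo use it to verify N-NS \cite[Proposition~5]{SY} and use equivalent comparisons for other notions.
We record their principle in a uniform way.

\begin{lemma}\label{lem:worst}
For X $\in\{$NS, IS, CIS, CS, SCS$\}$, a partition $\gamma$ is N-X if and only if it satisfies X under $r_\gamma$.
\end{lemma}

\begin{proof}
Every deviation and every (weakly) blocking coalition is defined by requiring certain differences $u_j(D)-u_j(\gamma(j))$, with $j\in D$, to be positive or nonnegative.
This includes admission and release.
Such a difference is the worth to $j$ of $D\setminus\gamma(j)$ minus the worth to $j$ of $\gamma(j)\setminus D$.
The resolution $r_\gamma$ maximizes all these differences at once.
Hence a violation of X under any resolution is also a violation under $r_\gamma$.
\qed
\end{proof}

It follows that N-NS, N-IS, and N-CIS existence are in NP, and that N-CS and N-SCS existence are in $\Sigma_2^P$.
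Our completeness proofs therefore only address hardness.
In a symmetric game $r_\gamma$ is symmetric, so it does not matter whether resolutions are required to be symmetric.
From now on, a partition $\gamma$ is always evaluated under $r_\gamma$.
The next facts follow directly from the definitions.

\begin{observation}\label{obs}
\begin{enumerate}
\item[(a)] A coalition of $\gamma$ admits an outsider exactly when all its members regard her as a known friend or a stranger. It releases a member exactly when none of its members regards her as a known friend.
\item[(b)] If $\gamma$ is N-IS or N-CS, no agent has negative utility. In a FOHGS, every agent who is not alone then has a known friend in her coalition. In an EOHGS, every coalition is then a clique of known friends.
\item[(c)] Suppose the game is symmetric and all coalitions of $\gamma$ are cliques of known friends. Then $i$ has an IS deviation to $C$ exactly when all members of $C$ are her friends and $|C|\ge|\gamma(i)|$. In an EOHGS the same condition describes Nash deviations, and the blocking coalitions are the cliques $C$ of the resolved game with $|C|>|\gamma(i)|$ for all $i\in C$.
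\end{enumerate}
\end{observation}

\section{Necessary Stability Existence}

We treat individual deviations first and group deviations afterwards.
Several proofs begin by using one stranger pair to force a coalition.

\begin{lemma}\label{lem:force}
In a FOHGS or EOHGS, let $a$ and $b$ be mutual strangers.
Suppose that $b$ has no known friend and that $q$ is the only known friend of $a$.
Then every N-IS partition and every N-CS partition contains $\{b\}$ and $\{a,q\}$.
\end{lemma}

\begin{proof}
By Observation~\ref{obs}(b), $b$ is alone, so $r_\gamma$ makes $a$ and $b$ friends.
Unless $\gamma(a)=\{a,q\}$, both strictly prefer $\{a,b\}$ to their coalitions.
This gives an IS deviation and a blocking coalition.
\qed
\end{proof}

Throughout, $\varphi$ is a CNF formula in which each clause has three literals on distinct variables, and $O$ is its set of literal occurrences.
Satisfiability of such formulas is NP-complete \cite{K}.
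Define a graph $B$ as follows.
For each clause, with occurrences $o_1,o_2,o_3$, add two \emph{guards} $g_1,g_2$ and the path $o_1g_1o_2g_2o_3$.
Then join every two occurrences of complementary literals.
The graph $B$ is triangle-free, because $B[O]$ is bipartite and the two neighbors of a guard are nonadjacent.

\begin{lemma}\label{lem:B}
\begin{enumerate}
\item[(a)] If $\varphi$ is satisfiable, then $V(B)$ has a partition $\pi$ into adjacent occurrence--guard pairs and pairwise nonadjacent singleton occurrences.
\item[(b)] Suppose $V(B)$ has a partition in which no part contains two occurrences, every occurrence that is not alone has a neighbor in its part, and no two singletons are adjacent. Then $\varphi$ is satisfiable.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), leave one true occurrence of each clause alone and match the other four vertices of its path.
For (b), each occurrence that is not alone shares its part with a guard of its own clause, and different occurrences use different guards.
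Hence every clause has a singleton occurrence.
No two of these are complementary, so they can all be made true.
\qed
\end{proof}

\begin{theorem}\label{thm:EO-IS}
N-NS existence and N-IS existence are NP-complete for symmetric EOHGS with one stranger pair.
\end{theorem}

\begin{proof}
Start with the friendship graph $B$ and add agents $a,b,q$.
Make $q$ a known friend of $a$ and of every occurrence, and make $a,b$ strangers.

If $\varphi$ is satisfiable, let $\gamma_0=\pi\cup\{\{b\},\{a,q\}\}$, with $\pi$ from Lemma~\ref{lem:B}(a).
By Observation~\ref{obs}(c), a Nash deviation requires a common friend of the two members of a pair, or two singletons who are friends.
Agents $a$ and $q$ have no common friend.
Neither do the members of a pair of $\pi$, since $B$ is triangle-free and guards have no friends outside $B$.
No two singletons are friends.
Thus $\gamma_0$ is N-NS, and hence N-IS.

Conversely, let $\gamma$ be N-IS.
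It contains $\{b\}$ and $\{a,q\}$ by Lemma~\ref{lem:force}.
Its other coalitions are cliques of $B$ and so have at most two members.
A pair of occurrences would give $q$ an IS deviation, and one of two adjacent singletons could join the other.
By Lemma~\ref{lem:B}(b), $\varphi$ is satisfiable.
\qed
\end{proof}

A small change makes the construction work for friend-oriented preferences.

\begin{theorem}\label{thm:FO-IS-asym}
N-IS existence is NP-complete for asymmetric FOHGS with one stranger pair.
\end{theorem}

\begin{proof}
Use the relations of Theorem~\ref{thm:EO-IS}, except that every guard now regards $q$ as a known friend.
Agent $q$ still regards the guards as enemies.

Let $\varphi$ be satisfiable.
Before this change, $\gamma_0$ has no IS deviation under friend-oriented preferences either, by Observation~\ref{obs}(c).
The change affects only moves of guards to $\{a,q\}$, which $a$ refuses, and moves of $q$ to pairs of $\pi$.
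In such a pair $q$ would have one friend and one enemy, which is worse than $\{a,q\}$.
So $\gamma_0$ is N-IS.

Conversely, an N-IS partition contains $\{b\}$ and $\{a,q\}$, and all its other coalitions admit $q$.
None contains two occurrences, since $q$ would move there.
An occurrence that is not alone has a neighbor in its coalition by Observation~\ref{obs}(b), and no two singletons are adjacent in $B$.
Lemma~\ref{lem:B}(b) applies.
\qed
\end{proof}

With a second stranger pair we can dispense with asymmetry.

\begin{theorem}\label{thm:FO-IS}
For symmetric FOHGS, N-IS existence is NP-complete with two stranger pairs and is in P with at most one.
\end{theorem}

\begin{proof}
\emph{Two pairs.}
Take the symmetric relations of Theorem~\ref{thm:EO-IS} and add a triangle of known friends $c,d,d'$.
Make $c$ a known friend of $q$ and a stranger to $a$.
Make $d$ a known friend of every vertex of $B$.

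If $\varphi$ is satisfiable, consider $\gamma_0\cup\{\{c,d,d'\}\}$ and apply Observation~\ref{obs}(c).
The triangle admits no one, because $d'$ has no other friend.
Its members have no IS deviation, because all other coalitions have size at most two.
The remaining moves were excluded in Theorem~\ref{thm:EO-IS}.

Conversely, let $\gamma$ be N-IS, so that $\{b\},\{a,q\}\in\gamma$.
The coalition $\{a,q\}$ admits $c$ and offers her two friends and no enemy.
Her only known friends besides $q$ are $d$ and $d'$, so $\gamma(c)=\{c,d,d'\}$.
Every remaining coalition lies in $V(B)$ and admits $d$, and therefore has size at most two.
None is a pair of occurrences, since $q$ would join it.
As in the previous proof, Lemma~\ref{lem:B}(b) applies.

\emph{At most one pair.}
Let $Z$ be the set of agents with no known friend.
They are alone in every N-IS partition, so the answer is no if two of them are strangers.
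Otherwise, consider the partition into $N\setminus Z$ and singletons.
No agent has negative utility.
If $N\setminus Z$ is nonempty, it has at least two members, so it admits no one.
Thus the only possible IS deviation is a move of some $a\notin Z$ to her stranger $b\in Z$, and it requires that $a$ have exactly one known friend $q$.
If there are no such $a,b,q$, the answer is yes.

Suppose they exist.
Let $R$ consist of the agents of $N\setminus\{a,q\}$ with a known friend in $N\setminus\{a,q\}$.
We claim that the answer is no exactly when $R\ne\emptyset$ and all members of $R$ are known friends of $q$.

Assume this condition holds and $\gamma$ is N-IS.
By Lemma~\ref{lem:force}, $\{a,q\}\in\gamma$.
Any other coalition of size at least two lies in $R$, and $q$ would join it.
So all members of $R$ are alone.
But two of them are friends, a contradiction.

Assume the condition fails, and take the partition into $\{a,q\}$, $R$ (if nonempty), and singletons.
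No agent has negative utility.
The only outsider acceptable to $a$ is $b$, whom $q$ refuses.
The only outsider who can have a friend in $R$ is $q$, and some member of a nonempty $R$ refuses her.
A singleton can admit only $a$ or $q$, and neither would gain.
Hence this partition is N-IS.
\qed
\end{proof}

Next we settle the remaining case of N-CIS.
Here the number of stranger pairs is not bounded.

\begin{theorem}\label{thm:CIS}
N-CIS existence is NP-complete for asymmetric EOHGS, even if the friendship graph is acyclic and one agent belongs to all stranger pairs.
\end{theorem}

\begin{proof}
Create agents $s_x,x,\bar x$ for each variable $x$ of $\varphi$, an agent for each clause, and an agent $b$.
All friendships are one-way: $s_x$ regards $x$ and $\bar x$ as known friends, and each literal regards the clauses containing it as known friends.
Agent $b$ is a mutual stranger of each $s_x$ and of each clause.

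Given a satisfying assignment, assign each clause to one of its true literals.
Pair each $s_x$ with her false literal, put each true literal with the clauses assigned to it, and leave $b$ alone.
False literals and clauses are not released.
Every coalition other than $\{b\}$ contains a literal, and so refuses $b$, outside literals, and outside agents $s_x$.
The coalition $\{b\}$ refuses literals and offers $s_x$ utility $1$, which she already has.
None of $b$, the agents $s_x$, and the true literals has negative utility.
So the partition is N-CIS.

Conversely, let $\gamma$ be N-CIS.
Agents $b$ and $s_x$ are always released, so they have nonnegative utility.
Hence $b$ is alone and $\gamma(s_x)\subseteq\{s_x,x,\bar x\}$.
No $s_x$ and no clause is alone, since $b$ would join her.
For each $x$, choose a literal in $\gamma(s_x)$ and make it false.
Each clause has negative utility, so it is not released.
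Its coalition therefore contains one of its literals $\lambda$, say on variable $x$.
Since $\gamma(s_x)$ contains no clause, $\lambda\notin\gamma(s_x)$, and $\lambda$ is true.
\qed
\end{proof}

We turn to group deviations.
Split the variables of $\varphi$ into sets $\cX$ and $\cY$.
Call an assignment $\alpha$ of $\cX$ \emph{winning} if no assignment of $\cY$ extends it to satisfy $\varphi$.
Deciding whether a winning assignment exists is $\Sigma_2^P$-complete \cite{S,Wr}.
Short clauses can be padded with new $\cY$-variables, and by repeating clauses we may assume that there are $m\ge9$ of them.

Let $\Gamma=(O,A)$ be the graph of Karp's clique reduction \cite{K}: two occurrences are adjacent if they lie in different clauses and are not complementary.
Its cliques have at most $m$ vertices.
An \emph{$\alpha$-clique} is a clique of size $m$ containing no occurrence of an $\cX$-literal that is false under $\alpha$.
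Such a clique chooses one literal per clause, consistently with the other choices and with $\alpha$.
Therefore
\begin{equation}\label{eq:win}
\alpha\text{ is winning}\iff\Gamma\text{ has no $\alpha$-clique}.
\end{equation}
This is a form of the min-max clique problem of Ko and Lin \cite{KL}.

\begin{theorem}\label{thm:FO-CS}
N-CS existence and N-SCS existence are $\Sigma_2^P$-complete for symmetric FOHGS with one stranger pair.
\end{theorem}

Appendix~A gives the full proof, with one reduction for both problems.
The stranger pair forces one coalition of size two, which in turn forces many small coalitions.
Some of these choose an assignment $\alpha$.
Others supply the agents from which a blocking coalition can be built if an $\alpha$-clique exists.

For EOHGS, hardness holds under all the restrictions of the example in \cite[Theorem~10]{SY}.

\begin{theorem}\label{thm:EO-CS}
N-CS existence is $\Sigma_2^P$-complete for symmetric EOHGS with one stranger pair, even if every agent has more known friends than strangers.
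\end{theorem}

\begin{proof}
We first ignore the last restriction.
Extend $\Gamma$ to a friendship graph as follows.
\begin{itemize}
\item For each $\cX$-literal $\lambda$, the occurrences of $\lambda$ form a clique. Enlarge it with new \emph{padding} agents to a clique $D_\lambda$ of size $m$.
\item For each $x\in\cX$, add a set $K_x$ of two adjacent agents, both adjacent to all of $D_x\cup D_{\bar x}$. Put $Q_\lambda=K_x\cup D_\lambda$ for $\lambda\in\{x,\bar x\}$.
\item Add a clique $P$ of size $m-1$ and agents $t,q,a,b$. Join $t$ to all of $O\cup P$, and join $q$ to all of $P\cup\{a\}$. The stranger pair is $\{a,b\}$.
\end{itemize}
There is no edge between $D_x$ and $D_{\bar x}$, so a clique meeting $K_x$ lies in $Q_x$ or $Q_{\bar x}$.
Any other clique containing a padding agent lies in some $D_\lambda$.
Cliques meeting $P\cup\{q,a,b\}$ have size at most $m$.
Thus, under every resolution,
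\begin{quote}
$(*)$ a clique with more than $m$ agents either meets some $K_x$ and lies in $Q_x$ or $Q_{\bar x}$, or consists of $t$ and an $m$-clique of $\Gamma$.
\end{quote}

Let $\alpha$ be winning.
Form the coalitions $Q_\lambda$ for all false $\cX$-literals $\lambda$, together with $P\cup\{t\}$, $\{a,q\}$, and $\{b\}$.
Partition the set $W$ of remaining agents by repeatedly removing a largest clique.
Suppose a clique $C$ blocks.
It avoids the chosen sets $Q_\lambda$, which are cliques of the maximum size $m+2$.
By $(*)$ and \eqref{eq:win}, $|C|\le m$, so $C$ also avoids $P\cup\{t\}$.
Hence $C\subseteq W$ or $C\subseteq\{q,a,b\}$.
In the first case, the earliest removed clique that meets $C$ is at least as large as $C$, so its members in $C$ do not gain.
In the second case, $C$ is a singleton or a pair containing $a$, and does not block.
So the partition is N-CS.

Conversely, let $\gamma$ be N-CS.
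Its coalitions are cliques, and $\{a,q\}\in\gamma$ by Lemma~\ref{lem:force}.
Since $P\cup\{q\}$ does not block, some member of $P$ has a coalition of size at least $m$.
This forces $P\cup\{t\}\in\gamma$.
Since $Q_x$ does not block, it meets a coalition of size at least $m+2$.
By $(*)$, that coalition is $Q_x$ or $Q_{\bar x}$.
Define $\alpha$ by making $\lambda$ false when $Q_\lambda\in\gamma$.
By $(*)$, these are the only coalitions of $\gamma$ with more than $m$ members.
An $\alpha$-clique $J$ would avoid all of them, so $J\cup\{t\}$ would block.
Hence $\alpha$ is winning.

Finally, add a new clique of four agents, join $b$ to two of them, and join $a$ to a third.
Every agent now has more known friends than strangers.
Under every resolution, any other clique meeting the new one has at most three members.
So the new clique belongs to every N-CS partition, and once it is formed its members join no blocking coalition.
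The answer is therefore unchanged.
\qed
\end{proof}

\section{Conclusions and Future Work}

A single undecided relation in a symmetric game raises core existence from trivial to $\Sigma_2^P$-complete, under both friend- and enemy-oriented preferences.
Individual stability becomes NP-complete with one stranger pair, except in symmetric FOHGS, where the threshold is two.
We have not determined the complexity of N-SCS existence for EOHGS, which includes strict core existence for EOHG.
Our N-CIS reduction uses many stranger pairs, and it would be interesting to classify asymmetric N-CIS existence when their number is fixed.

\appendix
\section{Appendix A: Proof of Theorem~\ref{thm:FO-CS}}

From $\varphi$, $\cX$, and $\Gamma=(O,A)$ we build a symmetric FOHGS with one stranger pair.
We show that an N-CS partition yields a winning assignment (Lemma~\ref{lem:sound}), and that a winning assignment yields an N-SCS partition (Lemma~\ref{lem:complete}).
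Since N-SCS implies N-CS, this proves both hardness claims.

\subsubsection*{Construction.}
Put $\mu=|A|$, $\nu=|\cX|$, $k=\binom m2$, and
\[
M=3\mu+k+2\nu+5,\qquad T=(m+2)M+2\mu+k+\nu+3 .
\]
For $e\in A$, let $\Lambda(e)$ be the set of $\cX$-literals occurring at the endpoints of $e$, so $|\Lambda(e)|\le2$.
A \emph{module} has the following agents and friendships.
\begin{enumerate}
\item For each $x\in\cX$ there are agents $z_x,y_x,y'_x,v_x$ and \emph{literal agents} $w_x,w_{\bar x}$.
Agent $z_x$ is adjacent to $y_x,y'_x,v_x$, and $v_x$ is adjacent to $w_x,w_{\bar x}$.
\item There is a \emph{collector} $c$ and an \emph{edge agent} $e$ for each $e\in A$.
Agent $e$ is adjacent to $c$ and to $w_\lambda$ for each $\lambda\in\Lambda(e)$.
\item There are \emph{helpers}.
Each $z_x$ owns three private helpers, each $v_x$ owns one, and $c$ owns $\mu+M$.
A private helper is adjacent to her owner.
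For each $o\in O$ there is also a set $H_o$ of $M$ helpers, each adjacent to all edge agents $e$ with $o\in e$.
Every helper of either kind is adjacent to one further agent of her own, called her \emph{link}.
\item There is a clique $K$ of $T$ \emph{anchors}.
Fix $2M+2$ of them.
Each edge agent $e$ is adjacent to $2M+|\Lambda(e)|$ of these, and $c$ is adjacent to $M+k$ of these.
Each literal agent is adjacent to two further anchors, used for no other literal agent.
The remaining anchors are \emph{plain}: they have no friend outside $K$.
\end{enumerate}
The game consists of four disjoint modules, two \emph{hubs} $p,p'$, and agents $a,b$.
Hub $p$ is adjacent to $a$ and to all links of the first two modules.
Hub $p'$ is adjacent to $b$ and to all links of the other two.
The only stranger pair is $\{a,b\}$.
The construction takes polynomial time.

We record three counts.
An anchor has at most $\mu+1<M$ friends outside $K$, so
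\begin{equation}\label{eq:anchor}
\parbox{0.85\linewidth}{a coalition in which some anchor has at least $T-1$ friends omits fewer than $M$ anchors of her module.}
\end{equation}
Each module has $T-(2M+2)-4\nu\ge M$ plain anchors.
Finally, let $d_e=1+2M+|\Lambda(e)|$.
Edge agent $e$ has exactly $d_e$ friends in $K\cup\{c\}$, and exactly $d_e$ friends outside $K$.

\begin{lemma}\label{lem:sound}
If the game has an N-CS partition $\gamma$, then a winning assignment exists.
\end{lemma}

\begin{proof}
\emph{Step 1: in some module, all helpers are in small coalitions.}
Every coalition of $\gamma$ is connected in the friendship graph.
Otherwise one of its components would block, as its members would keep their friends in a smaller coalition.
In particular $\gamma(a)\ne\gamma(b)$, so $r_\gamma$ makes $a$ and $b$ friends.
Since $\{a,b\}$ does not block, $\gamma$ contains $\{a,p\}$ or $\{b,p'\}$.
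By symmetry, assume $\{a,p\}\in\gamma$.

Call a link adjacent to $p$ \emph{loose} if her coalition omits her helper or has more than three members.
Two loose links would form a blocking coalition with $p$.
Hence one of the first two modules has no loose link.
We work in that module from now on.
Each of its helpers shares a coalition of size at most three with her link.
By connectivity, the third member of a private helper's coalition, if there is one, is her owner.

\emph{Step 2: each private helper of $c$ or $z_x$ forms a pair with her link.}
Otherwise the owner $i$ is in a coalition of size three, in which she has one friend.
She owns two other helpers $h,h'$, and these must form pairs with their links $\ell,\ell'$.
Each agent on the cycle $p,\ell,h,i,h',\ell'$ has two friends on the cycle and only one in $\gamma$.
These six agents block, a contradiction.

\emph{Step 3: $\gamma$ determines an assignment.}
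Let $C_x$ consist of $p$, $z_x$, the three helpers of $z_x$, and their links.
It has eight members, and all except possibly $z_x$ have more friends in it than in $\gamma$.
Agent $z_x$ has three friends in $C_x$.
Since $C_x$ does not block, Step~2 gives
\[
\{z_x,y_x,y'_x,v_x\}\subseteq\gamma(z_x),\qquad |\gamma(z_x)|\le8 .
\]
As $|\gamma(v_x)|\ge4$, the helper of $v_x$ forms a pair with her link.

Suppose $\gamma(z_x)$ contains neither $w_x$ nor $w_{\bar x}$.
Add $v_x$, her helper, and that helper's link to $C_x$.
Now $z_x$ has four friends rather than three, and each added agent has two rather than one, so the enlarged coalition blocks.
Hence $\gamma(z_x)$ contains $w_x$ or $w_{\bar x}$.
Choose one such literal for each $x$ and make it true.
This defines an assignment $\alpha$ with $|\gamma(w_\lambda)|\le8$ for every true $\lambda$.

\emph{Step 4: any coalition of $\gamma$ with at least $M$ anchors of the module has size at least $T$.}
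Since $K$ does not block, some anchor has at least $T-1$ friends in her coalition.
That coalition has size at least $T$.
By \eqref{eq:anchor}, every other coalition contains fewer than $M$ members of $K$.

\emph{Step 5: $\alpha$ is winning.}
Suppose $J$ is an $\alpha$-clique.
Let $C$ consist of
\begin{itemize}
\item $p$, $c$, and the helpers of $c$ with their links;
\item the $k$ edge agents with both endpoints in $J$;
\item the sets $H_o$ for $o\in J$;
\item the agents $w_\lambda$ for the $\cX$-literals $\lambda$ occurring in $J$, all of which are true.
\end{itemize}
Then $|C|\le 2+2(\mu+M)+k+mM+\nu=T-1$.
We check that every member strictly prefers $C$.

The hub, the helpers of $c$, and their links have at least two friends in $C$ and one in $\gamma$.
The members of the sets $H_o$ and the literal agents have at least $m-1\ge8$ friends in $C$ and at most seven in $\gamma$.

The collector has $\mu+M+k$ friends in $C$.
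By Step~2, her friends in $\gamma(c)$ are among the $\mu$ edge agents and her $M+k$ anchors.
Either she has fewer friends there than in $C$, or $\gamma(c)$ contains all those anchors and $|\gamma(c)|\ge T>|C|$ by Step~4.

An edge agent $e\in C$ has $d_e$ friends in $C$.
If $\gamma(e)$ contains a helper adjacent to $e$, or some $w_\lambda$ with $\lambda\in\Lambda(e)$, then $|\gamma(e)|\le8<d_e$.
Otherwise her friends in $\gamma(e)$ lie in $K\cup\{c\}$.
Then either she has fewer than $d_e$ of them, or $\gamma(e)$ contains all her anchors and $|\gamma(e)|\ge T>|C|$.

So $C$ blocks $\gamma$, a contradiction.
By \eqref{eq:win}, $\alpha$ is winning.
\qed
\end{proof}

\begin{lemma}\label{lem:complete}
If $\alpha$ is a winning assignment, then the game has an N-SCS partition.
\end{lemma}

\begin{proof}
Let $\gamma$ contain $\{a,p\}$, $\{b,p'\}$, and all helper--link pairs.
In each module it also contains
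\[
Z_x=\{z_x,y_x,y'_x,v_x,w_\lambda\}\quad\text{for each $x\in\cX$, with $\lambda$ the true literal of $x$,}
\]
and the coalition $L$ consisting of $K$, $c$, all edge agents, and the agents of false literals.
Note that
\[
|L|=T+1+\mu+\nu=(m+3)M-1 .
\]
Suppose $C$ weakly blocks $\gamma$ under $r_\gamma$, which makes $a$ and $b$ friends.
Then $C\notin\gamma$.
Each $i\in C$ has at least as many friends in $C$ as in $\gamma(i)$, and if the numbers agree then $|C|\le|\gamma(i)|$.
We exclude all agents from $C$ in turn.
Each step applies to all four modules.

\emph{Step 1: anchors.}
Suppose $C$ contains an anchor.
She has at least $T-1$ friends in $C$, so by \eqref{eq:anchor} $C$ contains a plain anchor of her module.
All friends of a plain anchor lie in $L$, which forces $K\subseteq C$ and $|C|\le|L|$.
Every member of $L\setminus K$ is adjacent to an anchor all of whose friends lie in $L$, and so also belongs to $C$.
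Hence $C=L$, a contradiction.

\emph{Step 2: the rest of $L$.}
Suppose $C$ contains an edge agent $e$, and work in her module.
In $L$ she has $d_e$ friends, plus one for each false literal in $\Lambda(e)$.
She has only $d_e$ friends outside $K$.
So all literals in $\Lambda(e)$ are true, $C$ contains $c$ and the sets $H_o$ for both $o\in e$, and $|C|\le|L|$.
The same holds for every edge agent of this module in $C$.

The collector has $\mu+M+k$ friends in $L$.
Her friends outside $K$ are $\mu$ edge agents and $\mu+M$ helpers.
Hence $C$ contains at least $k$ edge agents and at least $M$ of her helpers.
Since $|C|>2$, each of these helpers needs two friends in $C$, so her link is in $C$.

If these at least $\binom m2$ edges covered at most $m$ vertices of $\Gamma$, those vertices would form an $\alpha$-clique.
By \eqref{eq:win}, they therefore cover at least $m+1$ vertices.
Counting the sets $H_o$ and the collector's helpers and links gives
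\[
|C|\ge(m+1)M+2M>|L|,
\]
a contradiction.

So $C$ contains no edge agent.
The collector is left with at most $\mu+M$ friends, which is too few.
The agent of a false literal is left with at most one, while she has at least two in $L$.
Hence $C\cap L=\emptyset$.

\emph{Step 3: $|C|\ge3$.}
Every agent has a friend in her coalition in $\gamma$, so $|C|\ge2$.
If $|C|=2$, its members are friends who each have exactly one friend in $\gamma$, and a member who gains is not in a pair of $\gamma$.
That member is $y_x$, $y'_x$, or the agent of a true literal.
By Steps~1 and~2, the other member is $z_x$ or $v_x$.
These have at least two friends in $\gamma$, a contradiction.
Consequently,
\begin{equation}\label{eq:two}
\parbox{0.85\linewidth}{every member of $C$ who is in a pair of $\gamma$ has at least two friends in $C$.}
\end{equation}

\emph{Step 4: the coalitions $Z_x$.}
First note that if $C$ contains a private helper, then $|C|\ge6$.
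Indeed, by \eqref{eq:two} it contains the helper, her owner, her link, and the adjacent hub.
It also contains a second friend of the hub, who is another link or one of $a,b$.
Finally it contains the other friend of that agent, who is another helper or the other one of $a,b$.

Suppose $C$ meets $Z_x$ and $|C|\le5$.
Then $C$ contains no private helper.
By Steps~1 and~2, members of $Z_x$ have no friends in $C\setminus Z_x$, so each member of $C\cap Z_x$ needs all her friends from $Z_x$.
Since $Z_x$ is connected and has five members, $C=Z_x$, a contradiction.

Suppose instead that $|C|\ge6$.
Then each member of $C\cap Z_x$ needs strictly more friends than in $Z_x$.
This excludes $y_x$, $y'_x$, and the literal agent, each of whom has only one friend left.
It next excludes $v_x$, who needs three friends and has only $z_x$ and her helper left.
It then excludes $z_x$, who needs four and has only her three helpers left.
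So $C\cap Z_x=\emptyset$.

\emph{Step 5: the pairs.}
Only helpers, links, hubs, $a$, and $b$ remain.
A helper has only her link left as a friend, so \eqref{eq:two} excludes all helpers.
In the same way it excludes the links, then the hubs, and finally $a$ and $b$.
Thus $C$ is empty, a contradiction.
By Lemma~\ref{lem:worst}, $\gamma$ is N-SCS.
\qed
\end{proof}

\end{document}
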